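# Decentralized Meta-Learning with Fewer than ε⁻³ Samples in Moderate Dimension

Claude

*Autonomous unpublished manuscript*

***Abstract*—** Dif-MAML reaches a mean-square gradient of $\varepsilon^2$ on the non-convex adjusted MAML objective after drawing $O(\varepsilon^{-4})$ episodes, each consisting of a task and two data batches. We show that, under the same assumptions on the losses, agents that store and reuse their data need only $\tilde O(\varepsilon^{-5/2}+M\varepsilon^{-4/3})$ episodes and polynomial computation, where $M$ is the model dimension. If every task supplies $\tilde O(\varepsilon^{-2})$ data points and computation is unrestricted, $\tilde O(\varepsilon^{-5/2}+\sqrt M\varepsilon^{-3/2}+M)$ tasks suffice. For $M=\varepsilon^{-a}$, these bounds are polynomially smaller than both the variance-reduction rate $\varepsilon^{-3}$ and the uniform-convergence rate $M\varepsilon^{-2}$ when $1/2<a<5/3$ and $1/2<a<3$, respectively. The bounds count distinct samples rather than gradient evaluations.

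***Index Terms*—** meta-learning, networked agents, non-convex optimization, sample complexity, adaptive data analysis

## I. INTRODUCTION AND RELATED WORK

Let $K$ agents be linked by a graph. Agent $k$ can draw tasks $t$ from a distribution $\pi_k$, and data $x$ from any task it has drawn. A model $w\in\mathbb R^M$ has loss $Q_k^{(t)}(w;x)$ and risk $J_k^{(t)}(w)=\mathbb E_xQ_k^{(t)}(w;x)$. Model-agnostic meta-learning (MAML) [2] judges a launch model by its risk after one gradient step of size $\alpha$:

$$\overline J(w)=\frac1K\sum_{k=1}^K\mathbb E_{t\sim\pi_k}J_k^{(t)}\big(w-\alpha\nabla J_k^{(t)}(w)\big).\tag{1}$$

An *episode* $\xi=(k,t,\mathcal X_{in},\mathcal X_o)$ consists of a uniformly chosen agent, a task from that agent, and two independent batches of i.i.d. data from that task. Writing $Q(w;\mathcal X)$ for a batch average, its stochastic meta-gradient is

$$G(w;\xi)=\big(I-\alpha\nabla^2Q_k^{(t)}(w;\mathcal X_{in})\big)\,\nabla Q_k^{(t)}\big(w-\alpha\nabla Q_k^{(t)}(w;\mathcal X_{in});\mathcal X_o\big).\tag{2}$$

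As shown in [1], the mean of (2) is the gradient of the *adjusted objective*

$$\widehat J(w)=\mathbb E\,J_k^{(t)}\big(w-\alpha\nabla Q_k^{(t)}(w;\mathcal X_{in})\big).\tag{3}$$

Kayaalp, Vlaski and Sayed [1, Theorem 2] prove that their Dif-MAML algorithm, with step size $\mu$, attains $\mathbb E\|\nabla\widehat J\|^2=O(\mu)$ within $O(1/\mu^2)$ iterations. Every iteration draws new episodes, so accuracy $\varepsilon^2$ consumes $O(\varepsilon^{-4})$ of them. Since new tasks are often the scarce resource, we ask how many must be drawn.

Single-agent MAML is analyzed in [3]. Recursive variance reduction [4], [5] needs $O(\varepsilon^{-3})$ samples when stochastic gradients are Lipschitz in mean square, and this rate extends to networks (see, e.g., [7]). For meta-learning, it gives $O(\varepsilon^{-3})$ tasks with $O(\varepsilon^{-2})$ data points each [6]. The exponent 3 is optimal when gradient evaluations are counted in high dimension [8]. However, a stored sample can be evaluated many times, so sample complexity is a separate question, as emphasized in [9] for convex problems. Uniform convergence of gradients permits unlimited reuse at a price of $\tilde O(M\varepsilon^{-2})$ samples [10], [11]. To our knowledge, $\min\{\varepsilon^{-3},M\varepsilon^{-2}\}$ is the best previous bound, up to logarithms, even for ordinary learning on $\mathbb R^M$ with Lipschitz and smooth losses.

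Adaptive data analysis offers another way to reuse samples. Differential privacy allows $T$ adaptively chosen scalar means to be estimated from a number of samples proportional to $\sqrt T$ [12]–[15]. This link has been applied to non-convex learning [16]. Treating a gradient coordinate by coordinate, however, multiplies the sample size by $\sqrt M$.

**Contributions.** We remove this factor from the leading term. The gradient is split into spectral bands, and each band is estimated from its own stored data. A wide band needs many blocks of data, but its variance in each direction is small, so its blocks can be short. The two effects cancel, which gives the rates in Table I.

**TABLE I.** Samples needed for $\mathbb E\|\nabla\widehat J\|^2\le\varepsilon^2$, without constants and logarithms. The last column gives the exponents $a$ for which, with $M=\varepsilon^{-a}$, the bound is below both $\varepsilon^{-3}$ and $M\varepsilon^{-2}$.

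| Method | Samples | Range |
|---|---|---|
| Dif-MAML [1] | $\varepsilon^{-4}$ episodes | |
| Variance reduction [5], [6] | $\varepsilon^{-3}$ tasks | |
| Uniform convergence [10], [11] | $M\varepsilon^{-2}$ | |
| Theorem 2, polynomial time | $\varepsilon^{-5/2}+M\varepsilon^{-4/3}$ episodes | $1/2<a<5/3$ |
| Theorem 3(a), polynomial time | $\varepsilon^{-5/2}+M\varepsilon^{-1}$ tasks | $1/2<a<2$ |
| Theorem 3(b), exponential time | $\varepsilon^{-5/2}+\sqrt M\varepsilon^{-3/2}+M$ tasks | $1/2<a<3$ |

Several ingredients come from earlier work. Dyadic gradient recursions appear in [17], [18]. Splitting space along an estimated covariance was used for non-adaptive mean estimation in [19], and anisotropy was exploited for private estimation in [20]. Stability at the level of blocks follows [15], and stability for concentrated queries is studied in [26]. Our robust mode combines median-of-means [21] with the exponential mechanism [22], as in [23]. The new element is the use of separate stores, with block lengths matched to the spectrum, to answer adaptive queries.

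## II. MAML WITH REUSED DATA (REUSE-MAML)

### A. The Band Estimator

Let $\mathcal F$ be a finite family of maps from samples to $\mathbb R^M$ such that

$$\|f(\xi)\|\le R,\qquad\mathbb E\|f(\xi)\|^2\le V\qquad(f\in\mathcal F).\tag{4}$$

The estimator receives up to $T$ queries $f\in\mathcal F$. It must estimate every $\mathbb Ef$ within $\varepsilon_1$, where $\varepsilon_1^2\le V\le R^2$, with total failure probability $\beta\in(0,1)$. For large absolute constants $c_1,c_2$, set

$$\Lambda=c_1\log\frac{2MTR}{\varepsilon_1\beta},\qquad\eta=\frac{\varepsilon_1}{c_2\Lambda},$$

and take any integer $D\ge M+\Lambda+\log|\mathcal F|$. The estimator has two modes, with thresholds

$$\tau=R\eta\quad\text{(linear)},\qquad\tau=\max\{\eta^2,R\eta\sqrt{T/D}\}\quad\text{(robust)}.$$

Let $q\ge0$ be the least integer with $V2^{-q}\le\tau$. Define

$$\lambda_j=V2^{-j},\quad b_j=16\cdot2^j\lceil\Lambda^2\sqrt T\rceil\quad(j<q),\qquad\lambda_q=\tau,\quad b_q=D.\tag{5}$$

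For $j=0,\dots,q$, draw a *store* $\mathcal S_j$ of $b_j$ blocks, each containing $s_j=\lceil\lambda_j/\eta^2\rceil$ samples. If $q\ge1$, a *pilot* is also needed. The linear mode keeps one pilot of $\lceil32DR^2/\tau\rceil$ samples. The robust mode draws a new pilot of $\lceil16\Lambda R^2/\tau\rceil$ samples for each query. All draws are independent.

A query $f$ is answered in four steps.

1. Order the eigenvectors of the pilot average of $ff^{\mathsf T}$ by decreasing eigenvalue, with a fixed rule for ties. For $j<q$, the columns of $U_j$ are those with indices in $[2^j,2^{j+1})$. The remaining ones form $U_q$. Skip empty bands, and take $U_0=I$ if $q=0$.
2. For each band $j$, compute the block averages $z_1,\dots,z_{b_j}$ of $U_j^{\mathsf T}f$ over $\mathcal S_j$.
3. Turn these averages into an estimate $y_j$, as described below.
4. Return $\sum_jU_jy_j$.

In the **linear mode**, $y_j$ is the mean of the $z_l$. For $j<q$, add independent Gaussian noise of variance $\eta^22^{-j}$ per coordinate.

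In the **robust mode**, let $r$ be the dimension of the band. Fix a $1/2$-net $\mathcal N$ of the unit sphere of $\mathbb R^r$ with at most $5^r$ points. Fix also an $\eta$-net $\mathcal Y$ of the ball of radius $R$ with at most $(3R/\eta)^r$ points. With $c_0=10^5$, define

$$\operatorname{score}(y)=\max_{v\in\mathcal N}\#\{l:|\langle v,z_l-y\rangle|>2c_0\eta\}.$$

For $j<q$, draw $y_j\in\mathcal Y$ with probability proportional to $\exp(-8\Lambda2^j\operatorname{score}(y)/b_j)$. For $j=q$, minimize the score over $\mathcal Y$.

### B. The Outer Recursion

Let $\Delta\ge\widehat J(w_0)-\inf\widehat J$, and let $\sigma,\widehat L$ be the constants in Lemma 1 below. For $0<\varepsilon\le\sigma/2$, set

$$\mu=\frac{\varepsilon}{4\widehat L},\qquad N=\Big\lfloor\frac{32\widehat L\Delta}{\varepsilon^2}\Big\rfloor+1,\qquad H=\Big\lceil\log_2\frac\sigma\varepsilon\Big\rceil,$$

$$\varepsilon_1=\frac{\varepsilon}{16(H+1)},\qquad\beta=\frac{\varepsilon^2}{2\sigma^2(H+1)}.$$

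Each level $h=0,\dots,H$ has its own independent band estimator, with $T_h=\lceil N/2^h\rceil$ and $D=\lceil M+\Lambda+2M\log(8N\sqrt M+1)\rceil$. Its parameters $R_h,V_h$ are specified in Theorems 2 and 3. Let $\operatorname{clip}_R$ denote projection onto the ball of radius $R$ about the origin.

> **Algorithm 1: Reuse-MAML**
>
> All agents start from $w_0$. For $i=0,\dots,N-1$:
>
> 1. If $2^H$ divides $i$, query level $H$ with $\operatorname{clip}_{R_H}G(w_i;\cdot)$, and call the answer $g_i$.
> 2. Otherwise, let $2^h$ be the largest power of two dividing $i$, and put $i'=i-2^h$. Query level $h$ with $\operatorname{clip}_{R_h}(G(w_i;\cdot)-G(w_{i'};\cdot))$. Add the answer to $g_{i'}$ to obtain $g_i$.
> 3. If $\|g_i\|\le\varepsilon/2$, return $w^\star=w_i$.
> 4. Round each coordinate of $g_i/\|g_i\|$ toward zero to a multiple of $1/(4\sqrt M)$, obtaining $d_i$. Set $w_{i+1}=w_i-\mu d_i$.
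>
> If no iteration returns, set $w^\star=w_N$.

The agents know the constants above and share a random seed. The seed assigns each sample to a uniformly random agent, which draws and keeps it. Each agent therefore draws a $1/K$ share of the samples in expectation.

At every iteration, agents evaluate the query on their own samples and flood the results through the graph. Flooding takes at most $K-1$ rounds and replaces the single combination step of Dif-MAML. The seed also supplies the estimator's randomness, so all agents compute the same iterate without a server.

## III. PERFORMANCE RESULTS

All proofs are in the appendices.

### A. Assumptions

Assumptions 1–4 are those of [1]. They hold for every agent, every task and all $w,u$. We omit the indices $k,t$.

**Assumption 1 (Lipschitz gradients).** $\|\nabla Q(w;x)-\nabla Q(u;x)\|\le L^x\|w-u\|$, where $\mathbb E(L^x)^2\le L^2$.

**Assumption 2 (Lipschitz Hessians).** $\mathbb E\|\nabla^2Q(w;x)-\nabla^2Q(u;x)\|\le\rho\|w-u\|$.

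**Assumption 3 (Bounded gradients).** $\mathbb E\|\nabla Q(w;x)\|\le B$.

**Assumption 4 (Bounded noise moments).** $\mathbb E\|\nabla Q(w;x)-\nabla J(w)\|^4\le\sigma_G^4$ and $\mathbb E\|\nabla^2Q(w;x)-\nabla^2J(w)\|^4\le\sigma_H^4$.

**Assumption 5 (Connectivity and finite gap).** The graph is strongly connected, and $\widehat J$ is bounded below.

Assumption 5 follows from the hypotheses of [1, Theorem 2]. We do not use the task-variability constants of [1].

### B. Estimating Meta-Gradients from Reused Data

**Lemma 1 (Moments of the meta-gradient).** *Under Assumptions 1–4, for any batch sizes and conditionally on any agent and task,*

$$\mathbb E\|G(w;\xi)\|^4\le\sigma^4,\qquad\mathbb E\|G(w;\xi)-G(u;\xi)\|\le\widehat L\|w-u\|,\tag{6}$$

*where $\sigma=(1+\alpha L+\alpha\sigma_H)(B+\sigma_G)$ and $\widehat L=L(1+\alpha L)^2+\alpha\rho B$.*

In particular, $\nabla\widehat J$ is bounded by $\sigma$ and is $\widehat L$-Lipschitz.

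Next we show that the pilot finds suitable bands. Write $\Sigma_f=\mathbb Eff^{\mathsf T}$, and call $(f,U_j)$ *admissible* if $U_j^{\mathsf T}\Sigma_fU_j\preceq5\lambda_jI$.

**Lemma 2 (Variance within a band).** *Fix $f$ satisfying (4). If $q=0$, the only band is admissible. If $q\ge1$ and the pilot has $n_p$ samples, all bands are admissible except with probability at most $2M\exp(-n_p\tau/(16R^2))$.*

Later queries depend on the stores through earlier answers. To control this dependence, consider a randomized map with output density $p(y|S)>0$. Call it *$\gamma$-stable* if, whenever $S$ and $S'$ differ in one block,

$$\int p(y|S)^{1+u}p(y|S')^{-u}\,dy\le e^{u(1+u)\gamma}\qquad\text{for all }u>0.\tag{7}$$

This is zero-concentrated differential privacy. We use three facts from [24]:

- Adding Gaussian noise of variance $v$ per coordinate to a statistic of Euclidean sensitivity $a$ is $a^2/(2v)$-stable.
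- A map whose likelihood ratios on neighboring inputs are at most $e^a$ is $a^2/2$-stable.
- Stability parameters add under adaptive composition.

The next lemma is a version of the max-information principle of [12], [14].

**Lemma 3 (Transfer to adaptive queries).** *Let $S$ consist of $b$ independent blocks. Let $Y$ be the output of a $\gamma$-stable map, where $\gamma\le1/(2\Lambda^2)$ and $\Lambda\ge1$. Suppose that $\mathbb P(S\in\mathcal E_y)\le\kappa$ for every fixed $y$. Then:*

*(i) $\mathbb P(S\in\mathcal E_Y)\le e^b\kappa+e^{1-\Lambda}$.*

*(ii) If all the events $\mathcal E_y$ concern the same single block, then $\mathbb P(S\in\mathcal E_Y)\le2\sqrt\kappa$.*

**Theorem 1 (Accuracy under reuse).** *Assume (4). Let each query depend on previous answers and on randomness independent of the estimator. With probability at least $1-\beta$, all answers are within $\varepsilon_1$ of the true means. The number of samples is at most $O(\Lambda^5)$ times*

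$$\frac{V\sqrt T}{\varepsilon_1^2}+\frac{RD}{\varepsilon_1}\quad\text{(linear)},\qquad\frac{V\sqrt T}{\varepsilon_1^2}+\frac{R\sqrt{TD}}{\varepsilon_1}+D\quad\text{(robust)}.\tag{8}$$

The dimension enters the $\varepsilon_1^{-2}$ term only through $\Lambda$.

### C. Convergence of Reuse-MAML

Put $\delta_h=2^h\varepsilon$ and

$$n_0=\frac{\sigma^2}{\varepsilon^2}+\frac{\sigma^{3/2}(\widehat L\Delta)^{1/2}}{\varepsilon^{5/2}}.\tag{9}$$

Below, $\tilde O$ hides absolute constants and powers of $\log(M+\sigma/\varepsilon+N)$.

**Theorem 2 (Stationary points from reused episodes).** *Let Assumptions 1–5 hold and $0<\varepsilon\le\sigma/2$. Run Algorithm 1 in the linear mode with*

$$R_h=(16\sigma^4/\varepsilon_1)^{1/3},\qquad V_h=\delta_h^{2/3}(2\sigma)^{4/3}.$$

*After at most $N$ iterations, all agents hold the same model $w^\star$, and $\mathbb E\|\nabla\widehat J(w^\star)\|^2\le\varepsilon^2$. The whole network draws*

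$$n=\tilde O\big(n_0+M(\sigma/\varepsilon)^{4/3}\big)\tag{10}$$

*episodes. It makes at most $2nN$ evaluations of (2), and the remaining arithmetic is polynomial in $n,N,M,K$.*

The batch sizes are arbitrary and may equal one. For fixed batch sizes, (10) therefore also bounds the order of the number of data points. When more data are available within each task, fewer tasks are needed.

**Theorem 3 (Stationary points from reused tasks).** *Let Assumptions 1–5 hold and $0<\varepsilon\le\sigma/2$. Let a sample consist of one task with $m=\lceil4\sigma^2/\varepsilon_1^2\rceil$ independent pairs of batches, and average (2) over these pairs. Run Algorithm 1 with $R_h=\delta_h$ and $V_h=\delta_h^2$. Then $\mathbb E\|\nabla\widehat J(w^\star)\|^2\le\varepsilon^2$, and the number of tasks is:*

*(a) in the linear mode, with polynomial computation,*

$$\tilde O\big(n_0+M\sigma/\varepsilon\big);\tag{11}$$

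*(b) in the robust mode, whose computation may be exponential in $M$,*

$$\tilde O\Big(n_0+(M\sigma\widehat L\Delta)^{1/2}\varepsilon^{-3/2}+M\Big).\tag{12}$$

With the other constants fixed, (12) is $\tilde O(\varepsilon^{-5/2})$ for all $M\le\varepsilon^{-2}$. The guarantees also transfer to the objective (1).

**Corollary 1 (Stationary points of the MAML objective).** *In the setting of Theorem 2 or 3,*

$$\mathbb E\|\nabla\overline J(w^\star)\|^2\le2\varepsilon^2+\frac{2\alpha^2L^2(1+\alpha L)^2\sigma_G^2}{|\mathcal X_{in}|}.$$

*One may take $\Delta=\overline J(w_0)-\inf\overline J+2\alpha B\sigma_G$ for every batch size. Hence enlarging $\mathcal X_{in}$ reduces the second term without requiring more tasks.*

**Corollary 2 (Lipschitz and smooth losses).** *Consider any objective that is bounded below, with initial gap at most $\Delta$. Suppose it has an unbiased stochastic gradient that, for every sample, is bounded by $\sigma$ and is $\widehat L$-Lipschitz. For $\varepsilon\le\sigma/2$, the conclusions of Theorem 3 hold with $m=1$, so that (11) and (12) count individual samples.*

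Thus the improvement also applies to ordinary non-convex learning with a single agent.

## IV. CONCLUSION AND FUTURE WORK

Reusing data lowers the sample requirement of decentralized meta-learning below $\varepsilon^{-3}$ in the dimension ranges of Table I. The method uses more memory and larger messages than Dif-MAML, and it may use more gradient evaluations. We claim no improvement for arbitrarily large $M$, and we have not shown that the exponent $5/2$ is optimal. Natural next steps are a lower bound that allows unlimited reuse and a polynomial-time version of (12), perhaps through the techniques of [23].

## APPENDIX A: PROOF OF LEMMA 1

Fix the agent and task. By convexity, Assumptions 1–4 also hold for batch averages. Let $L_{in}$ be the average of $L^x$ over $\mathcal X_{in}$. Write (2) as $G(w)=A(w)a(w)$, where $A(w)=I-\alpha\nabla^2Q(w;\mathcal X_{in})$. Then

$$\|A(w)\|\le1+\alpha L_{in},\qquad(\mathbb E\|A(w)\|^4)^{1/4}\le1+\alpha L+\alpha\sigma_H.$$

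The two batches are independent. Conditionally on $\mathcal X_{in}$, we therefore have

$$\mathbb E\|a(w)\|\le B,\qquad\mathbb E\|a(w)\|^4\le(B+\sigma_G)^4,$$

$$\mathbb E\|a(w)-a(u)\|\le L(1+\alpha L_{in})\|w-u\|.$$

The fourth-moment bound follows. For the other bound, take norms and expectations in

$$G(w)-G(u)=A(w)\big(a(w)-a(u)\big)+\big(A(w)-A(u)\big)a(u),$$

using $\mathbb E(1+\alpha L_{in})^2\le(1+\alpha L)^2$ and Assumption 2. ∎

## APPENDIX B: PROOF OF LEMMA 2

If $q=0$, then $\Sigma_f\preceq VI\preceq\tau I$. Suppose $q\ge1$, so that $\tau<V\le R^2$, and let $\widehat\Sigma$ be the pilot average of $ff^{\mathsf T}$.

We use the matrix Chernoff inequality [25]. For $n$ independent positive semidefinite $M\times M$ matrices with mean $I$ and norm at most $a$, their average has an eigenvalue below $1/2$ with probability at most $Me^{-n/(8a)}$. Apply it to

$$(\Sigma_f+\tau I)^{-1/2}(ff^{\mathsf T}+\tau I)(\Sigma_f+\tau I)^{-1/2},$$

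whose norm is at most $2R^2/\tau$. This gives $\Sigma_f\preceq2\widehat\Sigma+\tau I$, except with probability at most $Me^{-n_p\tau/(16R^2)}$.

The scalar Chernoff inequality for $\|f\|^2/R^2$ gives $\operatorname{tr}\widehat\Sigma\le2V$, except with probability at most $e^{-n_pV/(3R^2)}$.

On both events, eigenvalues of $\widehat\Sigma$ with index at least $2^j$ are at most $2V2^{-j}$. Hence, for every $j\le q$,

$$U_j^{\mathsf T}\Sigma_fU_j\preceq(4V2^{-j}+\tau)I\preceq5\lambda_jI.\qquad∎$$

## APPENDIX C: PROOF OF LEMMA 3

Let $p_l$ be the density of $Y$ given the first $l$ blocks, and put $Z_l=\log(p_l(Y)/p_{l-1}(Y))$. Obtain $S'$ from $S$ by redrawing block $l$. Given the first $l$ blocks of $S$, the densities $p_l$ and $p_{l-1}$ are the expectations of $p(\cdot|S)$ and $p(\cdot|S')$, respectively. The function $(a,c)\mapsto a^{1+u}c^{-u}$ is jointly convex, so (7) gives

$$\mathbb Ee^{uZ_l}=\mathbb E\int p_l^{1+u}p_{l-1}^{-u}\le e^{u(1+u)\gamma}.\tag{13}$$

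Let $Z=\sum_lZ_l=\log(p(Y|S)/p_0(Y))$. Jensen's inequality and (13) with $u=\Lambda$ give $\mathbb Ee^{\Lambda Z/b}\le e$. Thus $\mathbb P(Z>b)\le e^{1-\Lambda}$. On $\{Z\le b\}$, the joint law of $(S,Y)$ is at most $e^b$ times the product of its marginals. Under that product, the event $S\in\mathcal E_Y$ has probability at most $\kappa$. This proves (i).

For (ii), list the relevant block first. Cauchy–Schwarz under the product law, followed by (13) with $u=1$, gives

$$\mathbb P(S\in\mathcal E_Y)\le(\kappa\,\mathbb Ee^{Z_1})^{1/2}\le e^\gamma\sqrt\kappa\le2\sqrt\kappa.\qquad∎$$

## APPENDIX D: PROOF OF THEOREM 1

Pad the query sequence to length $T$. Call a probability *negligible* if it is at most $e^{-\Lambda}$ times a fixed polynomial in $M,T,\Lambda,R/\varepsilon_1$. The quantities $2^q$ and $b_j$, for $j<q$, are bounded by such polynomials. Unions over queries, bands and the blocks of these stores therefore preserve negligibility.

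The constant $c_2$ is fixed in Step 4, independently of $c_1$. We then take $c_1$ large enough that $q+1\le\Lambda$, that $3R/\eta\le e^\Lambda$, and that the total of the negligible probabilities below is at most $\beta$.

**Step 1: A fixed admissible pair.** Fix an admissible $(f,U_j)$ independently of $\mathcal S_j$. Write $\theta=U_j^{\mathsf T}\mathbb Ef$, $b=b_j$ and $s=s_j$. The band has dimension $r\le b$, and $r\le2^j$ when $j<q$. For a unit vector $v$, the variable $X=\langle v,U_j^{\mathsf T}f-\theta\rangle$ is centered, with $|X|\le2R$ and $\mathbb EX^2\le5\lambda_j$.

*Linear mode.* Here $s\ge\tau/\eta^2=R/\eta$, so $|X|/(2\eta s)\le1$. Using $e^a\le1+a+a^2$ for $|a|\le1$, we get

$$\mathbb E\exp\frac{\langle v,z_l-\theta\rangle}{2\eta}\le\exp\frac{5\lambda_j}{4\eta^2s}\le e^2.\tag{14}$$

Let $\bar z$ be the mean of the blocks. By (14), $\mathbb P(\langle v,\bar z-\theta\rangle>12\eta)\le e^{-4b}$. Call the store *good* for this pair if $\|\bar z-\theta\|\le24\eta$. A union bound over a $1/2$-net shows that it fails to be good with probability at most $5^re^{-4b}\le e^{-2b}$.

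For $j<q$, put $a_j=6\Lambda\eta2^{j/2}$. Applying (14) to each coordinate also gives

$$\mathbb P(\|z_l-\theta\|>a_j)\le2Me^{2-3\Lambda}.\tag{15}$$

*Robust mode.* Call the store *good* if, for every $v\in\mathcal N$, at most $b/4$ blocks satisfy $|\langle v,z_l-\theta\rangle|>c_0\eta$. Each projection has variance at most $5\eta^2$. Chebyshev's inequality and independence bound the probability of failure by

$$5^r2^b(5/c_0^2)^{b/4}\le e^{-2b}.$$

On a good store, a point of $\mathcal Y$ within $\eta$ of $\theta$ has score at most $b/4$. Conversely, suppose $y$ has score at most $b/2$. For each $v\in\mathcal N$, some block is then within $2c_0\eta$ of $y$ and within $c_0\eta$ of $\theta$ in direction $v$. Thus $|\langle v,y-\theta\rangle|\le3c_0\eta$ on the net, and

$$\|y-\theta\|\le6c_0\eta.\tag{16}$$

The minimizer used for $j=q$ therefore satisfies (16). For $j<q$, the random choice has score above $b/2$ with probability at most $|\mathcal Y|e^{-2\Lambda2^j}\le e^{-\Lambda}$.

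**Step 2: The pilots and the last store.** In the linear mode, apply Lemma 2 to all of $\mathcal F$. Some band is inadmissible with probability at most $2M|\mathcal F|e^{-2D}$. In the robust mode, each pilot is independent of its query, so the corresponding probability is at most $2MTe^{-\Lambda}$. Both are negligible.

Given all pilots, at most $T|\mathcal F|$ pairs $(f,U_q)$ can occur, and this list is independent of $\mathcal S_q$. By Step 1, $\mathcal S_q$ is good for every admissible pair on the list, except with the negligible probability $T|\mathcal F|e^{-2D}$.

**Step 3: The other stores.** In the linear mode, we analyze an auxiliary process. In every band $j<q$, it replaces $z_l$ by $\theta+\operatorname{clip}_{a_j}(z_l-\theta)$ before averaging, where $\theta$ is the true mean for the current pair. The robust mode needs no modification.

Fix $j<q$. Condition on the pilots, the other stores, the random seeds of the other bands, and the external randomness. Each pair $(f,U_j)$, and hence its $\theta$, is now a deterministic function of the earlier outputs of band $j$.

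In the auxiliary linear process, changing one block moves the average by at most $2a_j/b_j$. One answer is therefore stable with parameter

$$\frac{(2a_j/b_j)^2}{2\eta^22^{-j}}=\frac{72\Lambda^24^j}{b_j^2}.$$

In the robust mode, changing one block changes each score by at most one. Likelihood ratios are at most $\exp(16\Lambda2^j/b_j)$, so the parameter is $128\Lambda^24^j/b_j^2$. By (5) and composition, the sequence of all $T$ outputs is $1/(2\Lambda^2)$-stable in either mode.

A fixed output sequence determines $T$ pairs. By Step 1, the store fails to be good for some admissible one with probability at most $Te^{-2b_j}$. Lemma 3(i) bounds this probability for the actual sequence by $Te^{-b_j}+e^{1-\Lambda}$, which is negligible.

In the linear mode, Lemma 3(ii) and (15) show that a given block is clipped at some admissible query with probability at most $2(2MTe^{2-3\Lambda})^{1/2}$. Take a union over blocks and bands, and use Step 2. Except with negligible probability, the auxiliary process never clips. With the same data and noise, it then coincides with the real process, by induction over queries.

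**Step 4: Accuracy.** We have shown that, except with negligible probability, every store is good at every query. Each Gaussian noise vector has norm at most $\eta(1+\sqrt{2\Lambda})$, except with probability $e^{-\Lambda}$. Together with Step 1, this bounds each band's error by $O(\eta\sqrt\Lambda)$ in both modes, outside an event of negligible probability.

The bands are orthogonal, span $\mathbb R^M$, and number at most $\Lambda$. The total error is thus $O(\eta\Lambda)$, which is at most $\varepsilon_1$ for a large enough $c_2$.

**Step 5: Sample count.** Since $\lambda_j\ge\tau\ge\eta^2$, we have $s_j\le2\lambda_j/\eta^2$. The factors $2^j$ cancel in $b_js_j$, giving

$$\sum_{j<q}b_js_j=O\big(\Lambda^3V\sqrt T/\eta^2\big).$$

The last store has at most $2D\tau/\eta^2$ samples. Pilots are drawn only when $\tau<R^2$. They use $O(DR^2/\tau)$ samples in the linear mode and $O(T\Lambda R^2/\tau)$ in the robust mode. Substituting $\tau$ and $\eta$ gives (8). ∎

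## APPENDIX E: PROOFS OF THE CONVERGENCE RESULTS

**Common argument.** Whatever answers the estimators give, $\|d_i\|\le1$. Every iterate therefore lies in

$$\mathcal W=\Big\{w\in w_0+\frac{\mu}{4\sqrt M}\mathbb Z^M:\ \|w-w_0\|_\infty\le N\mu\Big\},$$

which has at most $(8N\sqrt M+1)^M$ points.

For $h<H$, let $Y$ range over the differences $G(w;\cdot)-G(u;\cdot)$ with $w,u\in\mathcal W$ and $\|w-u\|\le2^h\mu$. For $h=H$, let it range over $G(w;\cdot)$ with $w\in\mathcal W$. Let $\mathcal F_h$ consist of the corresponding maps $\operatorname{clip}_{R_h}Y$. Level $h$ receives at most $T_h$ queries, all from $\mathcal F_h$, and the prescribed $D=\tilde O(M)$ is valid.

For each theorem, we will check that $\varepsilon_1^2\le V_h\le R_h^2$ and

$$\mathbb E\|\operatorname{clip}_{R_h}Y\|^2\le V_h,\qquad\mathbb E\|Y-\operatorname{clip}_{R_h}Y\|\le\varepsilon_1.\tag{17}$$

Granting this, apply Theorem 1 to each level, treating the other levels' samples and seeds as external randomness. With probability at least $1-\varepsilon^2/(2\sigma^2)$, every answer is within $2\varepsilon_1$ of the corresponding $\mathbb EY$.

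The map $i\mapsto i'$ clears the lowest nonzero binary digit. Hence $g_i$ is a sum of at most $H+1$ answers whose targets telescope to $\nabla\widehat J(w_i)$. On the event above,

$$\|g_i-\nabla\widehat J(w_i)\|\le2(H+1)\varepsilon_1=\varepsilon/8.$$

Suppose iteration $i$ does not return. Rounding changes the unit direction by at most $1/4$, so

$$\langle\nabla\widehat J(w_i),d_i\rangle\ge\tfrac34\|g_i\|-\varepsilon/8\ge\varepsilon/4.$$

By smoothness,

$$\widehat J(w_{i+1})\le\widehat J(w_i)-\frac{\mu\varepsilon}4+\frac{\widehat L\mu^2}2=\widehat J(w_i)-\frac{\varepsilon^2}{32\widehat L}.$$

This cannot happen $N$ times. Some iteration therefore returns, and $\|\nabla\widehat J(w^\star)\|\le5\varepsilon/8$. On the failure event, the gradient is still bounded by $\sigma$. Thus

$$\mathbb E\|\nabla\widehat J(w^\star)\|^2\le\tfrac{25}{64}\varepsilon^2+\tfrac12\varepsilon^2\le\varepsilon^2.$$

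For the remaining checks, note that $\varepsilon\le\delta_h\le2\sigma$, that $\delta_H\ge\sigma$, and that

$$T_h\le2+\frac{32\widehat L\Delta}{\varepsilon\delta_h}.\tag{18}$$

**Proof of Theorem 2.** Lemma 1 gives $\mathbb E\|Y\|\le\delta_h$ and $\mathbb E\|Y\|^4\le16\sigma^4$ at every level. By Hölder's inequality,

$$\mathbb E\|Y\|^2\le(\mathbb E\|Y\|)^{2/3}(\mathbb E\|Y\|^4)^{1/3}\le V_h.$$

The clipping error has mean at most $\mathbb E\|Y\|^4/R_h^3\le\varepsilon_1$. This proves (17). Also, $\varepsilon_1^2\le V_h\le4\sigma^2\le R_h^2$. By (18),

$$V_h\sqrt{T_h}=O\Big(\sigma^2+\sigma^{4/3}\delta_h^{1/6}\sqrt{\widehat L\Delta/\varepsilon}\Big)=O(\varepsilon^2n_0).\tag{19}$$

Moreover, $R_hD/\varepsilon_1=\tilde O(M(\sigma/\varepsilon)^{4/3})$. Summing (8) over the levels proves (10). Each iteration evaluates every stored episode at most twice and otherwise uses only matrix arithmetic, Gaussian sampling and one eigendecomposition per agent. ∎

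**Proof of Theorem 3.** Let $\overline Y$ be the conditional mean of $Y$ given the agent and task. Lemma 1 gives $\|\overline Y\|\le\delta_h=R_h$. Since clipping is a nearest-point projection and the $m$ pairs are conditionally independent,

$$\mathbb E\|Y-\operatorname{clip}_{R_h}Y\|\le\mathbb E\|Y-\overline Y\|\le2\sigma/\sqrt m\le\varepsilon_1.$$

The other requirements hold because $V_h=R_h^2\ge\varepsilon_1^2$.

This $V_h$ is no larger than the one in Theorem 2, so $V_h\sqrt{T_h}=O(\varepsilon^2n_0)$ still holds. In the linear mode, $R_hD/\varepsilon_1=\tilde O(M\sigma/\varepsilon)$, which gives (11). In the robust mode, (18) gives

$$\frac{R_h\sqrt{T_hD}}{\varepsilon_1}=\tilde O\Big(\frac{\sigma\sqrt M}{\varepsilon}+\frac{(M\sigma\widehat L\Delta)^{1/2}}{\varepsilon^{3/2}}\Big).$$

Since $\sigma\sqrt M/\varepsilon\le M+\sigma^2/\varepsilon^2$, we obtain (12). ∎

**Proof of Corollary 1.** Fix a task. Put $w^+=w-\alpha\nabla J(w)$ and $\widetilde w^+=w-\alpha\nabla Q(w;\mathcal X_{in})$, so that $\mathbb E\|\widetilde w^+-w^+\|^2\le\alpha^2\sigma_G^2/|\mathcal X_{in}|$. With $A$ as in Appendix A, $\mathbb EA(w)=I-\alpha\nabla^2J(w)$. The task's contribution to $\nabla\widehat J-\nabla\overline J$ is therefore

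$$\mathbb E\big[A(w)\big(\nabla J(\widetilde w^+)-\nabla J(w^+)\big)\big].$$

By Cauchy–Schwarz, its norm is at most $(1+\alpha L)\alpha L\sigma_G/\sqrt{|\mathcal X_{in}|}$. This gives the gradient bound. Each risk is $B$-Lipschitz, so $|\widehat J-\overline J|\le\alpha B\sigma_G$, which justifies the choice of $\Delta$. ∎

**Proof of Corollary 2.** Here $\|Y\|\le\delta_h$ for every sample. Clipping is inactive, so (17) holds with $m=1$. The rest of the proof of Theorem 3 is unchanged. ∎
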